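# HOW MUCH MUST A GOOD SID LOSE? THE RANK BOTTLENECK COSTS ABOUT ONE TOKEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semantic ID (SID) turns one prediction over $N$ items into $m$ token predictions, and a rank-restricted head can lose information at each of them. We ask whether these losses must add up when the item-to-code mapping is well chosen. They need not. For every task, a random assignment of items to a complete $B$-ary tree has expected approximation error at most $\log B+O(1)$, at any depth. One fixed rank-three head suffices, given unrestricted features of the context and prefix. We then determine the worst-case error of the best code over all tree shapes. For fixed rank $r\ge2$, as $m\to\infty$ with $m\log\log N=o(\log N)$, it is

$$(1+o(1))\,\frac{r+1}{2(r-1)}\cdot\frac{\log N}{m}.$$

At rank one it is $(1-o(1))\log N$. A single formula extends the result to ranks that grow with $N$, and codes drawn without looking at the task attain it.

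## 1 INTRODUCTION

A generative recommender produces an item by emitting the tokens of its identifier (Rajput et al., 2023). Anonymous (2026) study the approximation error that results when each token is predicted by a softmax head of rank $r$. Under probability-floor and realizability conditions, they bound this error by a sum of spectral tails, one per level. They propose the normalized sum, the gain-weighted spectral tail (GWT), for comparing mappings.

That analysis scores a given mapping. It leaves open whether a good mapping exists. Binary codes have no approximation error, but they are long, so the question matters when the number of decoding steps is limited. We therefore ask: *With $m$ tokens and rank $r$, how much can a task force even the best SID to lose?*

Consider a complete $B$-ary tree with $B$ much larger than $r$. A single level can lose nearly $\log B$ nats. Adding over levels suggests a worst case of nearly $m\log B=\log N$, which is all the information in the item. Some mappings do lose this much. We show that every task also has mappings that lose only about one token's worth.

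We make three contributions:

- **A bound independent of depth.** On a complete tree, a random code loses at most $\log B+O(1)$ at rank three and $\frac32\log B+O(1)$ at rank two. No assumption on the task is needed, and both leading constants are optimal (Theorem 1).
- **The minimax error over all trees.** We determine how catalog size, code length and rank trade off. The lower bound covers unbalanced trees designed for the task. The upper bound uses codes that ignore the task (Theorem 2).
- **Consequences for comparing codes.** A generator's own code can be worse than a random code by a factor of order $m$. Equal GWT is compatible with losing almost all of the predictive gain and with losing almost none (Corollary 3).

## 2 RELATED WORK

**Softmax rank restrictions.** Yang et al. (2018) identify the softmax bottleneck, and Ganea et al. (2019) study its squared-error and cross-entropy costs. Rauh (2013) studies the largest divergence from an exponential family of given dimension. Narrow heads can match the probabilities of the likeliest tokens (Basri & Jacobs, 2026; Godey & Artzi, 2026). Zucchet et al. (2026) show that representing all uniform laws on $k$ tokens takes dimension $2k$. They also use random supports and sign-pattern counting, as one case of our lower bound does. These results concern one prediction. We study the total error along a code.

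**Expressiveness of generated identifiers.** Our predictor class and error measure come from Anonymous (2026). The closest other result is due to Rozonoyer et al. (2026), who also allow arbitrary features. They show that an autoregressive model represents every positive law on token sequences exactly when its token embedding matrix, with a constant column appended, has full row rank. We quantify the error when the rank is below that threshold, after optimizing the code.

**Hashing and source coding.** Xue et al. (2026) generate hash signatures in a language model and argue that their decoder raises the attainable log-probability rank. Our guarantee is instead in log-loss. Its starting point is classical: a short hash is nearly uniform given side information (Impagliazzo et al., 1989), and a long hash determines the source (Slepian & Wolf, 1973). Source polarization likewise yields symbols that are nearly uniform or nearly determined (Arıkan, 2010). We find the price a low-rank head pays between these two regimes, and show that no tree avoids it in the worst case.

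**Convex approximation.** Our lower bound controls a maximum-likelihood sum of the kind introduced by Shtarkov (1987). Its geometric step adapts the polytope approximation argument of Dudley (1974), which is the source of the exponent $(r-1)/2$.

## 3 CODES AND MINIMAX APPROXIMATION ERROR

### 3.1 TASKS AND INJECTIVE CODES

A *task* $P$ is a joint law of a finitely valued context $C$ and an item $Y$ in a catalog $\mathcal V$ of size $N\ge3$. A *code* of length $m$ is an injection $\phi:\mathcal V\to\mathcal A_1\times\cdots\times\mathcal A_m$ into a product of finite alphabets. A *parent* $p$ is a proper prefix of a codeword. We identify it with the set of items that have this prefix. Write $q_p(a\mid c)$ for the probability that the next token is $a$, given $C=c$ and $Y\in p$.

Logarithms are natural and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

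### 3.2 RANK-RESTRICTED PREDICTORS

A *rank-$r$ predictor* assigns to the valid children of each parent the law

$$\widehat q_p(a\mid c)\propto\exp\big(\beta_{p,a}+\langle v_{p,a},h_p(c)\rangle\big),\qquad v_{p,a},\,h_p(c)\in\mathbb R^r. \tag{1}$$

The feature functions $h_p$ are arbitrary, so output rank is the only restriction. By the chain rule, the predictor's item log-loss exceeds $\mathrm H(Y\mid C)$ by

$$\mathcal R=\sum_p\mathbb P(Y\in p)\;\mathbb E\big[\mathrm{KL}\big(q_p(\cdot\mid C)\,\|\,\widehat q_p(\cdot\mid C)\big)\,\big|\,Y\in p\big]. \tag{2}$$

The *approximation error* $\mathrm{App}_r(P,\phi)$ is the infimum of $\mathcal R$ over rank-$r$ predictors. Our question concerns

$$\mathcal L_r(N,m)=\sup_P\ \inf_\phi\ \mathrm{App}_r(P,\phi). \tag{3}$$

Here the tree, the assignment and the predictor may all depend on the task. Predicting a uniform item shows that $\mathcal L_r(N,m)\le\log N$.

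### 3.3 FIXED CODE STRUCTURE

First fix the complete tree, so that a code is a bijection onto $[B]^m$. Let $B\ge3$ and $m,r\ge2$. Put $\gamma_2=3/2$, and $\gamma_r=1$ for $r\ge3$.

**Theorem 1(a) (random codes lose about one token).** For every task on $B^m$ items, a uniformly random bijection satisfies

$$\mathbb E_\phi\,\mathrm{App}_r(P,\phi)\le\gamma_r\log B+O(1). \tag{4}$$

One output matrix without bias suffices for all parents, levels and tasks.

**Theorem 1(b) (no assignment does better).** There is a task on $B^m$ items for which every bijection satisfies

$$\mathrm{App}_r(P,\phi)\ge\gamma_r\log B-O_r(\log\log B). \tag{5}$$

Thus, on a complete tree, no fixed rank above three improves the leading term.

### 3.4 ARBITRARY CODE TREES

Higher rank does help when the shape of the tree is free. Define

$$\Delta=\frac{\log N}{m},\qquad \alpha=\frac{r-1}{2},\qquad \kappa_r=\frac12+\frac1{2\alpha}=\frac{r+1}{2(r-1)}\quad(r\ge2). \tag{6}$$

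**Theorem 2(a) (minimax error).** For all $N\ge3$, $m\ge1$ and $r\ge2$,

$$\mathcal L_r(N,m)=\kappa_r\,\frac{(\Delta-\log r)_+^2}{\Delta}+O\Big(\frac{\Delta}{m}+\log\log N\Big). \tag{7}$$

The upper bound holds in expectation for a random code whose law depends only on $(N,m,r)$. The lower bound holds for a task that depends only on $N$.

**Theorem 2(b) (collapse at rank one).** For all $N\ge3$ and $m\ge1$,

$$\mathcal L_1(N,m)=\log N-O(m\log\log N). \tag{8}$$

Table 1 compares the two settings. Appendix A proves the upper bounds, and Appendix B the lower bounds.

Table 1: Leading worst-case error in units of $\Delta$, for fixed $r$, as $m\to\infty$ with $m\log\log N=o(\log N)$.

| Head rank $r$ | 1 | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|---|
| Best code on the complete tree | $m$ | $3/2$ | $1$ | $1$ | $1$ | $1$ |
| Best code on any tree | $m$ | $3/2$ | $1$ | $5/6$ | $3/4$ | $\to1/2$ |

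### 3.5 GENERATOR CODES AND THE GAIN-WEIGHTED TAIL

GWT is defined from the covariance, over contexts, of the true centered logits at each parent. At each level one takes the fraction of this variance that lies outside the parents' top $r$ eigendirections. These fractions are averaged with weights proportional to the levels' predictive gains.

**Corollary 3 (equal tails, different errors).** Fix $r\ge2$, let $m\ge2$, and let $B\to\infty$. There are tasks $P^{\rm tok}$ and $P^{\rm item}$ on $[B]^m$, each with $I(Y;C)=(1-o(1))m\log B$, such that the identity code has $\mathrm{GWT}(r)=1-r/(B-1)$ for both. Yet

$$\mathrm{App}_r(P^{\rm tok},\mathrm{id})\ge(1-o(1))\,m\log B,\qquad \mathrm{App}_r(P^{\rm item},\mathrm{id})\le\gamma_r\log B+O(1).$$

The task $P^{\rm tok}$ generates its $m$ tokens independently, so the identity is the generator's own code. Randomly shuffling that code lowers the expected error to at most $\gamma_r\log B+O(1)$. The corollary is consistent with the bounds of Anonymous (2026), whose constants depend on the smallest child probability. Appendix C gives the proof.

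## 4 WHERE THE ERROR IS PAID

This section gives intuition, and the proofs do not rely on it. Suppose the context narrows the item to about $e^s$ candidates, with a little probability spread over the rest of the catalog. Consider a token with $e^\Delta$ values, following a random prefix with $e^x$ values. There are three regimes.

1. **Many candidates per child ($x+\Delta<s$).** The token is nearly uniform, and zero logits predict it well.
2. **Many candidates, but fewer than children ($x<s<x+\Delta$).** The token is uniform on a random subset that a low-rank head cannot describe. The loss is about $x+\Delta-s$.
3. **One candidate ($s<x$).** One child holds all but about $\delta=e^{s-x}$ of the mass. The head can concentrate on it only at the expense of the others, and the best compromise saves $\alpha\log(1/\delta)$ nats. The loss is about $(\Delta-\alpha(x-s))_+$.

As a function of $x-s$, the loss is a tent of height $\Delta$ with slopes $1$ and $-\alpha$. Only a few levels fall under it, however long the code is. Its area is $\kappa_r\Delta^2$. Randomizing the size of the first alphabet shifts the levels uniformly and gives an average total of $\kappa_r\Delta$. At rank one, $\alpha=0$ and the tent never descends.

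## 5 SCOPE AND LIMITATIONS

Our results concern approximation error, and we report no experiments. The lower bounds apply to every architecture with a rank-$r$ output head. The upper bounds need expressive features. In Theorem 1(a), the features must determine the likeliest child and its probability, and this may be hard to learn under a random code. The results therefore do not recommend random identifiers for training.

The guarantees are additive, and their constants are not optimized. Equation (4) says nothing when the whole predictive gain is below $\log B$. For bounded $m$, the error term in Equation (7) has the same order as the main term, so the leading constant over arbitrary trees remains open there.

## 6 CONCLUSIONS AND FUTURE WORK

From rank two onward, a well-chosen SID pays for the softmax bottleneck at only a few levels. In the worst case, knowledge of the task does not improve the leading term. Error far above one token's worth is therefore not forced by output rank alone. It must come from the chosen mapping, the feature class or training. A natural next question is how the minimax error changes when the features must be efficiently computable or learnable.

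# A UPPER BOUNDS

We construct a head, bound its error at one coordinate of a random code, and sum over coordinates. Masking invalid children can only lower the log-loss, so we may predict over whole alphabets.

## A.1 A fixed head

For $r,b\ge2$ and $\delta\ge0$, define

$$f(\delta)=3\alpha\log\big(1+6(b^{1/\alpha}\delta)^{1/3}\big). \tag{9}$$

This function is increasing and concave, and $f(1)\ge\log b$.

**Lemma 4.** There are $v_1,\dots,v_b\in\mathbb R^r$ with the following property. For every $b'\le b$, law $q$ on $[b']$ and token $a^*\in[b']$, the laws $\widehat q_h(a)\propto e^{\langle v_a,h\rangle}$ on $[b']$ satisfy

$$\inf_h\Big(-\sum_a q(a)\log\widehat q_h(a)\Big)\le\min\{\log b',\ f(1-q(a^*))\}.$$

**Proof.** Taking $h=0$ gives $\log b'$. For the other bound, let $d=r-1$. Choose distinct points $z_a\in\{0,\dots,\lceil b^{1/d}\rceil-1\}^d$ and set $v_a=(z_a,|z_a|^2)$. The feature $h=(2\lambda z_{a^*},-\lambda)$ with $\lambda>0$ gives $\widehat q_h(a)\propto e^{-\lambda|z_a-z_{a^*}|^2}$.

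Put $\zeta^2=b^{2/d}(1-q(a^*))$. We have $|z_a-z_{a^*}|^2\le d\,b^{2/d}$ and $\sum_{j\in\mathbb Z}e^{-\lambda j^2}\le1+\sqrt{\pi/\lambda}$. The cross-entropy is therefore at most

$$d\big[\lambda\zeta^2+\log(1+\sqrt{\pi/\lambda})\big].$$

If $\zeta=0$, let $\lambda\to\infty$. If $0<\zeta\le1$, take $\lambda=\zeta^{-4/3}$, which makes the bracket at most $(1+\sqrt\pi)\zeta^{2/3}\le\frac32(\log7)\zeta^{2/3}$. If $\zeta>1$, take $\lambda=1/(2\zeta^2)$, which makes it at most $\log\zeta+2$. Each bound is at most $\frac32\log(1+6\zeta^{2/3})$ on its range. Since $d=2\alpha$, the lemma follows. □

## A.2 One coordinate of a random code

Put $D=\log b$. For $P(y\mid c)>0$ and real $t$, define

$$s(c,y)=\log\sum_{y'}\min\Big\{1,\frac{P(y'\mid c)}{P(y\mid c)}\Big\},\qquad k(t)=\min\big\{D,\ \log(1+4e^{D+t}),\ f(e^{-t})\big\}. \tag{10}$$

The quantity $s$ is nonnegative and does not depend on the code.

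**Lemma 5.** Inject $\mathcal V$ uniformly at random into a product of finite sets. Consider a coordinate with $b'$ values. Suppose that $b'=b$, or that $b'\le b$ and only one prefix can precede the coordinate. Let $e^{x'}$ be the number of possible prefixes ending at this coordinate. With the head of Lemma 4 and the infimum over features, the coordinate's expected contribution to Equation (2) is at most

$$\mathbb E_{C,Y}\,k\big(x'-D-s(C,Y)\big).$$

**Proof.** Assume $b'\ge2$, since otherwise the contribution is zero. Fix $c$ and put $x=x'-\log b'$. For an item $y$, let $p$ be its parent at this coordinate, $a(y)$ its token, and $\pi=P(y\mid c)/P(p\mid c)$. The contribution is the average over $y\sim P(\cdot\mid c)$ of

$$(\text{best cross-entropy at }p)+\log q_p(a(y)\mid c).$$

Since $q_p(a(y)\mid c)\ge\pi$, Lemma 4 bounds the first term by $\min\{\log b',f(1-\pi)\}$.

Condition on the parents of all items. Another item of $p$ receives the token $a(y)$ with probability at most $1/b'$. By Jensen's inequality, the second term has conditional mean at most $\log(\pi+(1-\pi)/b')$, which is nonpositive. The sum thus has conditional mean at most

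$$\min\{\log b',\ \log(1+b'\pi),\ f(1-\pi)\}. \tag{11}$$

It remains to average over the parents. Let

$$X=\sum_{y'\in p\setminus\{y\}}\min\{1,P(y'\mid c)/P(y\mid c)\}.$$

Then $1-\pi\le X$ and $\pi\le1/(1+X)$. If the product has $M$ elements, each $y'\ne y$ lies in $p$ with probability $\rho=(Me^{-x}-1)/(M-1)$. Because $Me^{-x}\ge2$, we have $e^{-x}/2\le\rho\le e^{-x}$. These events have nonpositive pairwise covariances. Hence $\mu=\mathbb EX=\rho(e^s-1)$ and $\operatorname{Var}X\le\mu$. It follows that $\mathbb E(1-\pi)\le e^{s-x}$ and

$$\mathbb E\pi\le\mathbb E\frac1{1+X}=\frac1{1+\mu}+\mathbb E\frac{(X-\mu)^2}{(1+\mu)^2(1+X)}\le\frac2{1+\mu}\le4e^{x-s}.$$

By concavity, the mean of Equation (11) is at most

$$\min\{D,\ \log(1+4e^{x'-s}),\ f(e^{s-x})\}.$$

If $b'=b$, this equals $k(x'-D-s)$. Otherwise $x=0$, so $t=x'-D-s\le0$. Then $f(e^{-t})\ge D$, and the first two terms alone give $k(t)$. □

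**The shape of $k$.** Define the tent $\Lambda(t)=(D+t)_+$ for $t\le0$ and $\Lambda(t)=(D-\alpha t)_+$ for $t\ge0$. The inequality $\log(1+ae^t)\le t_++a\min\{1,e^t\}$ gives

$$k(t)\le\Lambda(t)+\begin{cases}4\min\{1,e^{D+t}\},&t\le0,\\ 18\alpha\min\{1,e^{(D/\alpha-t)/3}\},&t>0.\end{cases} \tag{12}$$

Integrating,

$$\int_{\mathbb R}k\le\kappa_rD^2+O(D+\alpha). \tag{13}$$

## A.3 Proof of Theorem 1(a)

It suffices to treat $r\in\{2,3\}$, so that $\alpha\in\{\frac12,1\}$. Take $b=B$. Lemma 5 gives

$$\mathbb E_\phi\,\mathrm{App}_r(P,\phi)\le\sup_{0\le t<D}\ \sum_{j\in\mathbb Z}k(t+jD).$$

The support of $\Lambda$ has length at most $3D$, so it contains at most four of these points. Outside it, the remainders in Equation (12) decay geometrically in $j$, since $D\ge\log2$. The remainders therefore sum to $O(1)$. Finally,

$$\sum_{j\in\mathbb Z}\Lambda(t+jD)=\begin{cases}t+(D-t)=D,&\alpha=1,\\ t+(D-\frac t2)+\frac{D-t}{2}=\frac32D,&\alpha=\frac12.\end{cases}$$

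This proves Equation (4). □

## A.4 Upper bound in Theorem 2(a)

For $m=1$ the error term covers the claim, so let $m\ge2$. Set

$$\Delta'=\frac{\log N}{m-1},\qquad z=(\Delta'-\log r)_+,\qquad r'=\min\{r,\lceil z\rceil+2\},$$

$$G=\Big\lfloor\frac{r+1}{r'+1}\Big\rfloor,\qquad b=\max\{2,\lceil e^{\Delta'}/G\rceil\},\qquad D=\log b,\qquad W=\log(Gb).$$

Since $r/(2(r'+1))\le G\le r$, we have

$$z\le D\le z+\log(4(r'+1)),\qquad W\ge\max\{\Delta',D\},\qquad r'=O(D). \tag{14}$$

We use Lemmas 4 and 5 with rank $r'$.

**The code.** Tokens $2,\dots,m$ take values in $[G]\times[b]$. For the first token, draw $U$ uniformly from $[0,W]$. Its alphabet is $[1]\times[\lceil e^U\rceil]$ if $U\le D$, and $[\lceil e^{U-D}\rceil]\times[b]$ otherwise. The logarithm $x_1$ of its size lies in $[U,U+\log2]$. There are at least $e^{(m-1)W}\ge N$ codewords. Inject the items uniformly at random.

**The head.** Give token $(g,a)$ the logit $\omega_g+\langle v_a,h_g\rangle$, with features $\omega_g\in\mathbb R$ and $h_g\in\mathbb R^{r'}$, and fix $\omega_1=0$. The rank is at most $G(r'+1)-1\le r$. For any choice of the $h_g$, the $\omega_g$ can approximate the true law of $g$ arbitrarily well. Only the second coordinate of each token therefore contributes error.

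**The error.** Given $U$, Lemma 5 bounds the expected error by

$$\mathbb E_{C,Y}\sum_{i=1}^mk\big(x_1+(i-1)W-D-s(C,Y)\big).$$

Let $k^+(t)$ be the supremum of $k$ on $[t,t+\log2]$. The superlevel sets of $k$ are intervals and $k\le D$, so $\int k^+\le\int k+D\log2$. Replace $k$ by $k^+$ and $x_1$ by $U$, and average over $U$. Equations (13) and (14) give

$$\mathbb E_\phi\,\mathrm{App}_r(P,\phi)\le\frac1W\int_{\mathbb R}k^+\le\kappa_{r'}\frac{D^2}{W}+O(1).$$

Next, $D^2/W\le z^2/\Delta'+2(D-z)$, and $D-z=O(\log\log N)$. Also $\kappa_{r'}-\kappa_r\le1/(z+1)$ and $z^2/\Delta'\le z$. The bound is thus $\kappa_rz^2/\Delta'+O(\log\log N)$.

The function $t\mapsto(t-\log r)_+^2/t$ is $1$-Lipschitz, and $\Delta'-\Delta\le2\Delta/m$. Replacing $\Delta'$ by $\Delta$ completes the proof. □

# B LOWER BOUNDS

We first show that a head cannot concentrate sharply on many different tokens while keeping its cross-entropy against a fixed law moderate. We then build a task that exposes this limitation at every parent of every tree.

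## B.1 Concentration under a cross-entropy constraint

Let $u$ be a positive law on a finite set. Let $q_\theta(a)\propto\exp(\beta_a+\langle v_a,\theta\rangle)$ for $\theta\in\mathbb R^r$, with $r\ge1$. Write $\mathrm{CE}(\theta)=-\sum_au_a\log q_\theta(a)$.

**Lemma 6.** Suppose $\mathrm{CE}(\theta_0)\le T_0$ for some $\theta_0$. Let $T\ge T_0\ge1$ and $0<\eta<1$. There is a set $\mathcal G$ with $u(\mathcal G)\ge1-2\eta$ such that

$$\sum_{a\in\mathcal G}\ \sup_{\mathrm{CE}(\theta)\le T}q_\theta(a)\le\frac{36rT_0}{\eta}\Big(\frac{200r^3T}{\eta}\Big)^{(r-1)/2}. \tag{15}$$

**Proof.** Write $q_0=q_{\theta_0}$.

*Coordinates.* Translate the $v_a$ so that $\mathbb E_uv=0$. On their span, $\|\xi\|=\mathbb E_u|\langle\xi,v\rangle|$ is a norm. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. In the resulting coordinates, $\mathbb E_u|v^j|=1$ and $|\xi_j|\le\|\xi\|$. Pad with zero coordinates to dimension $r$, and let $|\cdot|$ be the Euclidean norm. Set

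$$\mathcal G=\{a:\ |v_a|\le r/\eta,\ \ q_0(a)\ge e^{-T_0/\eta}\}.$$

Markov's inequality gives $u(\mathcal G)\ge1-2\eta$. The points $z_a=\eta v_a/r$ lie in the unit ball for $a\in\mathcal G$.

We can write $\log(q_\theta(a)/q_0(a))=\ell_\theta(z_a)$, where $\ell_\theta$ is affine and ignores the padded coordinates. If $\mathrm{CE}(\theta)\le T$, then $\mathbb E_u|\ell_\theta|\le2T$, so $\mathbb E_u|\ell_\theta-\mathbb E_u\ell_\theta|\le4T$. Hence $\ell_\theta$ is $J$-Lipschitz, with $J=4r^{3/2}T/\eta$. The function

$$\Phi=\sup_{\mathrm{CE}(\theta)\le T}\ell_\theta$$

is convex and $J$-Lipschitz, and $\Phi(z_a)\le T_0/\eta$ on $\mathcal G$. We claim that for every $t\ge0$,

$$q_0\{a\in\mathcal G:\Phi(z_a)>t+1\}\le ne^{-t},\qquad n=2r(49rJ)^{(r-1)/2}. \tag{16}$$

*Mass of convex sets.* Let $Q=\{z:|z|\le1,\ \Phi(z)\le t\}$. Suppose $S\subseteq\mathcal G$ has $q_0(S)\ge e^{-t}$, and let $\bar z$ be its $q_0$-barycenter. Jensen's inequality gives $e^{\ell_\theta(\bar z)}\le q_\theta(S)/q_0(S)\le e^t$ for all $\theta$, so $\bar z\in Q$. Thus the points of $\mathcal G$ in any convex set disjoint from $Q$ have $q_0$-mass below $e^{-t}$.

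This proves Equation (16) if $Q$ is empty. Otherwise, consider the points of the unit ball at distance more than $1/J$ from $Q$. It suffices to cover them by $n$ open halfspaces disjoint from $Q$.

*Covering.* Put $\varepsilon=J^{-1/2}$. Divide each facet of $[-3,3]^r$ into cubes of side at most $\varepsilon/\sqrt r$, and project radially onto the sphere of radius $3$. This covers the sphere by at most $2r\lceil6\sqrt r/\varepsilon\rceil^{r-1}\le n$ pieces of diameter at most $\varepsilon$.

For a point $z$ to be covered, let $z'$ be its nearest point in $Q$, and let $\nu=(z-z')/|z-z'|$. The ray from $z'$ in direction $\nu$ meets the sphere at $z'+\tau\nu$, with $\tau\ge2$. The nearest point in $Q$ to $z'+\tau\nu$ is again $z'$.

Suppose the rays of $z_1$ and $z_2$ meet the same piece. Both the projection onto $Q$ and the identity minus that projection are nonexpansive. Therefore $|z_1'-z_2'|\le\varepsilon$ and $|\tau_1\nu_1-\tau_2\nu_2|\le\varepsilon$, and the latter gives $|\nu_1-\nu_2|\le\varepsilon/2$. Using $\langle\nu_2,z_2'-z_1'\rangle\ge0$,

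$$\langle\nu_1,z_2-z_1'\rangle\ge|z_2-z_2'|\langle\nu_1,\nu_2\rangle+\langle\nu_1-\nu_2,z_2'-z_1'\rangle\ge\varepsilon^2\Big(1-\frac{\varepsilon^2}8\Big)-\frac{\varepsilon^2}2>0.$$

So all points assigned to this piece lie in the halfspace $\{z:\langle\nu_1,z-z_1'\rangle>0\}$, which misses $Q$. This proves Equation (16).

*Summation.* The left side of Equation (15) equals

$$\sum_{a\in\mathcal G}q_0(a)e^{\Phi(z_a)}\le e+\sum_{t=0}^{\lfloor T_0/\eta\rfloor}e^{t+2}\,ne^{-t}\le\frac{18nT_0}{\eta}.$$

Substituting $n$ and $J$ finishes the proof. □

## B.2 The noisy list task

Put $L=\log N$ and $\eta=L^{-2}$. We may assume $L\ge10$ and $m\le L$, since otherwise the error terms in Theorem 2 cover its lower bounds.

Given a law for an integer $K\in[1,N]$, define the following task.

- With probability $\eta$, the context is $\varnothing$ and $Y$ is uniform.
- Otherwise draw $K$, and let the context be a list of $K$ independent uniform items. With probability $1-\eta$, $Y$ copies a uniformly chosen entry. With probability $\eta$, it is a fresh uniform item.

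Fix a code and a rank-$r$ predictor. Consider a parent $p$ holding a fraction $w=e^{-x}$ of the catalog. Let $u_a$ be the fraction of its items in child $a$, and put $d_a=-\log u_a$. Let $R_{p,K}$ be the expected KL at $p$, given $K$ and $Y\in p$. Let $R_{p,\varnothing}=\mathrm{KL}(u\,\|\,\widehat q_p(\cdot\mid\varnothing))$.

**Lemma 7.** Suppose $R_{p,\varnothing}\le L^3$, and put $s=\log K$. The following hold for an absolute constant $C_0$.

(i) If $s\le x$ and $r\le L$, then

$$R_{p,K}\ge\sum_au_a\big(d_a-\alpha(x-s)-C_0r\log L\big)_+-C_0/L.$$

(ii) If $s\ge x+\log r+3\log L$, then

$$R_{p,K}\ge\sum_au_a\big(x+d_a-s-C_0\log L\big)_+-C_0/L.$$

**Proof.** Condition on $K$ and on $Y\in p$ unless stated otherwise. The next token $A$ then has law $u$. Let $Z=\log\big(q_p(A\mid C)/\widehat q_p(A\mid C)\big)$. Since $\mathbb Ee^{-Z}=1$,

$$R_{p,K}=\mathbb E[Z-1+e^{-Z}]\ge\mathbb E(Z-1)_+.$$

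Each positive part in the lemma is at most $L$. It therefore suffices to show that, with probability $1-O(\eta)$, $Z-1$ is at least the bracketed expression at $a=A$. We may also assume $R_{p,K}\le L$.

*The true probability.* At most $1+Kw$ list entries lie in $p$ in expectation, because entries that were not copied remain independent and uniform. Thus $P(p\mid C)$ has mean at most $1/K+w$. The event

$$E=\{P(p\mid C)\le(1/K+w)/\eta\}$$

has probability at least $1-\eta$. The item is copied with probability $1-\eta$, and in that case $P(Y\mid C)\ge(1-\eta)/K$. With probability at least $1-2\eta$, therefore,

$$\log q_p(A\mid C)\ge\log\frac{\eta(1-\eta)}{1+Kw}\ge-(s-x)_+-O(\log L). \tag{17}$$

*The predicted probability in case (i).* Here $Kw\le1$. On $E$, the uniform noise gives $q_p(a\mid C)\ge\delta u_a$ for all $a$, where $\delta=\eta^2Kw/2$. The predictor's expected log-loss at $p$ is at most $R_{p,K}+L\le2L$. Hence

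$$\mathbb E[\mathbf 1_E\,\mathrm{CE}(h_p(C))]\le2L/\delta.$$

With probability at least $1-2\eta$, it follows that

$$\mathrm{CE}(h_p(C))\le T:=\frac{2L}{\delta\eta}=4L^7e^{x-s}.$$

The empty context gives $\mathrm{CE}(h_p(\varnothing))\le T_0:=L^3+L$, so Lemma 6 applies. Let $M(a)$ be the supremum in Equation (15), and let $S$ be the right side of that equation. Then $\mathbb E[\mathbf 1_{A\in\mathcal G}\,M(A)/u_A]\le S$. So $M(A)\le u_AS/\eta$ with probability at least $1-3\eta$. On both events,

$$-\log\widehat q_p(A\mid C)\ge d_A-\log(S/\eta)\ge d_A-\alpha(x-s)-O(r\log L).$$

Adding Equation (17) proves (i).

*The predicted probability in case (ii).* Here $Kw\ge rL^3$. For $\theta\in\mathbb R^r$, let $F_\theta=\{a:q_\theta(a)>u_a/\eta\}$, so that $u(F_\theta)\le\eta$. Each $F_\theta$ is cut by a halfspace from the points $(v_a,\beta_a-\log u_a)\in\mathbb R^{r+1}$. Halfspaces in this space have VC dimension $r+2$. By the Sauer–Shelah lemma, there are at most $(N+1)^{r+2}$ such sets.

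Let $n_F$ count the list entries lying in the children in $F$. Without conditioning on $Y\in p$, it is binomial with mean at most $Kw\eta$, so $\mathbb Ee^{n_F}\le e^{2Kw\eta}$. Under this unconditioned law, Jensen's inequality gives

$$\mathbb E\max_Fn_F\le\log\sum_F\mathbb Ee^{n_F}\le2Kw\eta+(r+2)\log(N+1).$$

Treating copied and fresh items separately,

$$\mathbb P\big(A\in F_{h_p(C)}\mid Y\in p\big)\le\frac{2Kw\eta+(r+2)\log(N+1)}{Kw}+\eta=O(\eta).$$

Outside this event, $-\log\widehat q_p(A\mid C)\ge d_A-2\log L$. Adding Equation (17) proves (ii). □

**Summing over the tree.** Follow the path of a uniform item. Let $e^{-x_i}$ be the fraction of the catalog sharing its first $i$ tokens, and put $\Delta_i=x_i-x_{i-1}$. Injectivity gives $\sum_i\Delta_i=L$.

Let $g_i(s)$ be the positive part in Lemma 7, evaluated at $x=x_{i-1}$ and $d_a=\Delta_i$. Set $g_i(s)=0$ when neither case applies. Then $0\le g_i\le\Delta_i$.

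Parent $p$ contributes $w\,[\eta R_{p,\varnothing}+(1-\eta)\mathbb E_KR_{p,K}]$ to Equation (2). If the hypothesis of Lemma 7 fails, then $\eta R_{p,\varnothing}>L\ge g_i$, so the parent contributes at least as much as the lemma would give. Using $m\le L$ and $\sum_ig_i\le L$, we obtain for every code

$$\mathrm{App}_r(P,\phi)\ge\mathbb E\sum_{i=1}^mg_i(\log K)-O(1), \tag{18}$$

where the path and $K$ are independent.

## B.3 Proof of Theorem 2(b)

Take $K=1$ and $r=1$, so that $s=0$ and $\alpha=0$. Case (i) applies at every level and gives $g_i(0)\ge\Delta_i-C_0\log L$. Equation (18) yields the lower bound $L-O(m\log L)$. The upper bound $L$ was noted in Section 3.2. □

## B.4 Proof of Theorem 1(b)

We may assume that $B$ is large in terms of $r$. First let $m=2$ and $K=1$. Then $\Delta_1=\Delta_2=\log B$, and Equation (18) gives

$$\mathrm{App}_r\ge\big(1+(1-\alpha)_+\big)\log B-O_r(\log\log B)=\gamma_r\log B-O_r(\log\log B).$$

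For general $m$, let $P^{\rm item}$ be the task with $K=1$ on $B^m$ items, keeping the noise level $\eta=(2\log B)^{-2}$. It is invariant under permutations of the catalog, so all bijections have the same error.

The first two tokens of the listed item and of $Y$ follow the depth-two task. The remaining tokens of the listed item are independent noise. After conditioning on this noise, any predictor induces a rank-$r$ predictor for the depth-two task. Its first two levels therefore already incur the stated error. □

## B.5 Lower bound in Theorem 2(a)

Draw $\sigma$ uniformly from $[0,L]$ and put $K=\lceil e^\sigma\rceil$, so that $\sigma\le s\le\sigma+\log2$. By Equation (18), it suffices to bound $\frac1L\sum_i\int_0^Lg_i\,d\sigma$ from below on every path.

Case (ii) applies when $\sigma\ge x_{i-1}+\log r+3\log L$. This range contributes to $\int g_i\,d\sigma$ at least

$$\tfrac12\big(\Delta_i-\log r-O(\log L)\big)_+^2\ge\tfrac12(\Delta_i-\log r)_+^2-O(\Delta_i\log L). \tag{19}$$

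**Ranks $r>L$.** Sum Equation (19) over levels, use convexity, and divide by $L=m\Delta$. The result is

$$\frac{(\Delta-\log r)_+^2}{2\Delta}-O(\log L).$$

Replacing $\frac12$ by $\kappa_r$ changes this by at most $L/(r-1)=O(1)$.

**Ranks $2\le r\le L$.** Now Equation (19) is at least $\Delta_i^2/2-O(\Delta_i\log L)$. Call level $i$ *interior* if $x_{i-1}\ge\Delta_i/\alpha$. At an interior level, the range $x_{i-1}-\Delta_i/\alpha\le\sigma\le x_{i-1}-\log2$ lies in $[0,L]$, and case (i) applies on it. Since $r\le4\alpha$, it contributes at least a further

$$\frac{(\Delta_i-O(r\log L))_+^2}{2\alpha}\ge\frac{\Delta_i^2}{2\alpha}-O(\Delta_i\log L).$$

An interior level thus contributes at least $\kappa_r\Delta_i^2-O(\Delta_i\log L)$ in total.

Let $j$ be the last level that is not interior. It exists, because the first level with $\Delta_i>0$ is not interior. We have $x_j\le(1+1/\alpha)\Delta_j\le3\Delta_j$. Since $\kappa_r\le3/2$, this gives $\Delta_j^2/2\ge\kappa_rx_j^2/27$. Two applications of Cauchy–Schwarz yield

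$$\frac{\Delta_j^2}2+\kappa_r\sum_{i>j}\Delta_i^2\ge\kappa_r\Big(\frac{x_j^2}{27}+\frac{(L-x_j)^2}{m}\Big)\ge\frac{\kappa_rL^2}{m+27}.$$

The error terms sum to $O(L\log L)$. Dividing by $L$, every code satisfies

$$\mathrm{App}_r(P,\phi)\ge\frac{\kappa_rL}{m+27}-O(\log L)=\kappa_r\Delta-O\Big(\frac\Delta m+\log L\Big).$$

Since $(\Delta-\log r)_+^2/\Delta\le\Delta$, the proof is complete. □

# C PROOF OF COROLLARY 3

Take $P^{\rm item}$ from Appendix B.4. Let $P^{\rm tok}$ consist of $m$ independent copies $(C_i,Y_i)$ of the noisy list task on $B$ items with $K=1$. In both tasks $Y$ is uniform, and the noise probability is $O(\log^{-2}B)$. Hence $\mathrm H(Y\mid C)=O(m)$ and $I(Y;C)=(1-o(1))m\log B$.

Under the identity code, every permutation of a parent's children extends to a symmetry of either task. The parent's centered logit covariance therefore commutes with all permutations. It is nonzero, so it is a positive multiple of the identity on $\mathbf 1^\perp$. Every tail fraction equals $1-r/(B-1)$, and so does GWT.

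For $P^{\rm tok}$, condition at level $i$ on the prefix and on $(C_j)_{j\ne i}$. The pair $(C_i,Y_i)$ keeps its law, and the predictor becomes a rank-$r$ predictor for it. Equation (18) with one level bounds its error below by $\log B-O_r(\log\log B)$. Summing over the $m$ levels gives the first inequality.

For $P^{\rm item}$, all bijections have the same error, so Theorem 1(a) gives the second. □
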